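# Gradient Descent can Learn the Right Subspace and Transfer Worse than Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Damian, Lee and Soltanolkotabi showed that one gradient step on a two-layer ReLU network finds the $r$ relevant directions of a polynomial in $d$ variables. Retraining the head then learns any degree $p$ polynomial of those directions with width and sample size $\tilde O(r^p\kappa^{2p})$, where $\kappa$ measures the conditioning of the expected Hessian. We study how far this guarantee can be improved.

We construct a quartic pretraining task on which the step recovers the relevant subspace with well-conditioned weights, and a degree $p$ target on that subspace which the head cannot learn until both width and sample size reach $d^{2p-2-\varepsilon}$. Random features need only $d^p$. Among pretraining tasks with one even Hermite component whose subspace is recovered, the exponent $2p-2$ is the worst possible. For every such task and every target, we also determine the optimal width exponent over all step sizes and weight decays: it is an order of vanishing along an algebraic cone. Finally, under the original Hessian assumption, we show that the threshold $r^p\kappa^{2p}$ is necessary for small squared error, up to a factor $d^\varepsilon$.

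## 1 Introduction

Theoretical accounts of representation learning often have two parts. Gradient descent first aligns the hidden weights with a low-dimensional subspace. The head then solves a regression problem inside that subspace, at a cost that no longer depends on the ambient dimension.

Damian, Lee and Soltanolkotabi [1] proved such a result for one gradient step followed by ridge regression, assuming that the expected Hessian of the pretraining task has full rank on the relevant subspace. Dandi et al. [2] showed that the first part does not need this assumption: with a larger batch, one step can find the subspace from a higher Hermite component. This leaves a question about the second part:

> Once a gradient step has found the relevant subspace, how many neurons and samples does the head need?

We show that the answer can be much larger than it would have been without pretraining. Let $m$ be the width, $N$ the number of target samples and $p$ the degree of the target.

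1. **Negative Transfer:** There is a quartic task whose subspace is recovered in one step, and a target on that subspace which requires $\min(m,N)\ge d^{2p-2-\varepsilon}$ for every ridge parameter. For $p\ge3$ this is polynomially worse than random features. See Theorem 1.
2. **Dependence on the Condition Number:** Under the hypotheses of [1], there are instances which require $\min(m,N)\ge r^p\kappa^{2p}d^{-\varepsilon}$. See Theorem 2.
3. **Matching Upper Bounds:** We attach an integer $\nu$ to each pair of tasks, with $\nu\le p-1$ whenever the subspace is recovered. With the weight decay used in [1], $m,N=\tilde O(d^{2\nu})$ suffice. With slightly less weight decay, $\tilde O(d^{\nu})$ suffice. See Theorem 3.
4. **A Lower Bound for All Hyperparameters:** Width $\tilde\Omega(d^\nu)$ is necessary for every step size, weight decay, choice of biases and head. See Theorem 4.

## 2 Setup

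### 2.1 Input Distribution and Target Functions

Inputs are drawn from $N(0,I_d)$, and norms and inner products of functions are taken in $L^2$ of this measure. We are given $n$ samples of a pretraining polynomial $f^\star$ and $N$ independent samples of a target polynomial $g^\star$ of degree $p$. Each label carries independent uniform noise in $\{\pm\varsigma\}$, where $\varsigma\ge0$ is a constant. Both polynomials have norm one and depend only on the projection $\Pi^\star x$ onto an $r$-dimensional subspace $S^\star$, which we identify with $\mathbb R^r$. Except in Theorem 2, we hold $r$, $f^\star$ and $g^\star$ fixed as $d\to\infty$.

We identify a symmetric $\ell$-tensor $Q$ with the form $Q(v)=\langle Q,v^{\otimes\ell}\rangle$. With $\mathcal H_\ell=He_\ell/\sqrt{\ell!}$ the normalized Hermite tensor, every $F\in L^2$ has an expansion
$$F=\sum_\ell\langle F_\ell,\mathcal H_\ell\rangle,\qquad \|F\|^2=\sum_\ell\|F_\ell\|_F^2 .$$
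If $F(x)=h(u\cdot x)$ for a unit vector $u$, then $F_\ell=h_\ell\,u^{\otimes \ell}$.

**Assumption 1.** We have $f^\star_0=f^\star_1=0$, and there is exactly one even $k$ with $f^\star_k\ne0$.

Let $\sigma$ be the ReLU. For $\ell\ge2$, its coefficient $\sigma_\ell$ is nonzero exactly when $\ell$ is even. Define the form $P=\sigma_kf^\star_k$. Then $\mathbb E[f^\star(x)\sigma(w\cdot x)]=\|w\|^{1-k}P(w)$, and differentiating at a unit vector $w$ gives
$$G(w):=\mathbb E\big[f^\star(x)\,x\,\mathbf 1_{w\cdot x>0}\big]=\nabla P(w)-(k-1)P(w)\,w.\tag{1}$$
For $k=2$ we have $\nabla P(w)=Hw/\sqrt{2\pi}$, where $H=\mathbb E\nabla^2f^\star$.

### 2.2 The Network and Loss

The network is $F_a(x)=\sum_{j\le m}a_j\sigma(v_j\cdot x+b_j)$ and is trained with the squared loss. We use the symmetric initialization of [1]. There are $M=m/2$ pairs of neurons. The two neurons of pair $i$ start with zero bias, output weights $+1$ and $-1$, and a common hidden weight $w_i$. The $w_i$ are independent and, as in the proofs of [1], uniform on the unit sphere.

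### 2.3 Notation

Let $\iota=\log d$. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\iota$. A quantity is *negligible* if it is smaller than every inverse power of $d$, and an event holds *with high probability* (w.h.p.) if it fails with negligible probability. For an initial weight $w$ we write $z=\sqrt d\,\Pi^\star w$.

## 3 Main Results

We study the algorithm of [1] in its transfer learning form.

> **Algorithm 1.** Hyperparameters: $\eta$, $\tau$ and $\lambda>0$.
>
> 1. On the pretraining data, compute $\alpha=\frac1n\sum y_i$, $\beta=\frac1n\sum y_ix_i$ and
> $$G_n(w)=\frac1n\sum_i(y_i-\alpha-\beta\cdot x_i)\,x_i\,\mathbf 1_{w\cdot x_i>0}.$$
> 2. Set the hidden weights of pair $i$ to $\tau w_i\pm\eta\,G_n(w_i)$.
> 3. Redraw the biases independently from $N(0,1)$.
> 4. On the target data, let $\hat a$ minimize $\frac1N\sum_i(y_i-F_a(x_i))^2+\lambda\|a\|^2$.

Step 2 is a gradient step with learning rate $\eta_1$ and weight decay $\lambda_1$, written in terms of $\eta=2\eta_1$ and $\tau=1-\eta_1\lambda_1$. Step 4 is the limit of gradient descent on the head with weight decay. The risk is $\mathcal R=\|F_{\hat a}-g^\star\|^2$, so the zero predictor has risk one.

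The *standard hyperparameters* are
$$\tau=0,\qquad \eta=\bar\eta\,d^{(k-1)/2},\qquad \iota^{-O(1)}\le\bar\eta\le O(\iota^{-3/2}).$$
For $k=2$ this is the choice made in [1]. For larger $k$, the power of $d$ keeps the neurons at the same length.

Our main example has $r=K^2+3K$. Write the coordinates of $S^\star$ as a $K\times K$ matrix $X$ and three vectors $u,s,t\in\mathbb R^K$, and set
$$f^\star=\frac1K\,u^\top X(s\odot t),\qquad g^\star=\frac{\det X_{[p]}}{\sqrt{p!}},\tag{2}$$
where $\odot$ is the entrywise product and $X_{[p]}$ is the leading $p\times p$ block.

**Theorem 1.** *For every $p\ge2$ and $\varepsilon\in(0,1)$ there is a $K$ with the following property. Run Algorithm 1 on (2) with the standard hyperparameters and $n/d^4\to\infty$.*

*(a) If $m\to\infty$, then $\big\|\frac1{m\bar\eta^2}\sum_jv_jv_j^\top-\Sigma^\star\big\|\to0$ in probability, where $\Sigma^\star$ is a fixed positive definite matrix on $S^\star$, extended by zero.*

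*(b) If*
$$\min(m,N)\le d^{-\varepsilon}\min(d^2,\,n/d^3)^{p-1},$$
*then $\inf_{\lambda>0}\mathcal R\ge1-o(1)$ with probability $1-o(1)$. If $m$ itself satisfies this bound, the conclusion holds for every head $a\in\mathbb R^m$.*

By part (a), the weights asymptotically lie in $S^\star$ and span it with a bounded condition number. Nevertheless, for every $n\ge d^5$, the head learns nothing below $d^{2p-2-\varepsilon}$.

The width bound also applies when there is only one task. For odd $p\ge5$, the degree $p$ polynomial $(f^\star+g^\star)/\sqrt2$ satisfies Assumption 1. If we train on it with $n\ge d^5$ and $m\le d^{2p-2-\varepsilon}$, every head has risk at least $\frac12-o(1)$, including a head fitted to the pretraining data.

We next return to the hypotheses of [1]. Their Theorem 3 assumes that $H$ has rank $r$, that $d=\tilde\Omega(\kappa r^{3/2})$ and that $n=\tilde\Omega(d^2\kappa^2r)$, where $\kappa=\|H^\dagger\|/\sqrt r$. It guarantees small loss once $\min(m,N)$ exceeds $\tilde O(r^p\kappa^{2p})$.

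**Theorem 2.** *For every $p\ge2$ and $\varepsilon\in(0,1)$ there is an $r_0$ with the following property. Let $r\ge r_0$ and $\kappa\ge1$, possibly depending on $d$, satisfy $d\ge\kappa r^{3/2}$ and $n\ge d^2\kappa^2r$. There are a quadratic $f^\star$, with $\operatorname{rank}H=r$ and $\|H^\dagger\|/\sqrt r\in[\kappa/2,\kappa]$, and a degree $p$ target $g^\star$ such that, under the standard hyperparameters,*
$$\min(m,N)\le d^{-\varepsilon}r^p\kappa^{2p}\quad\Longrightarrow\quad\inf_{\lambda>0}\mathcal R\ge1-o(1)$$
*with probability $1-o(1)$.*

The guarantee in [1] is stated for excess absolute loss, while our bound is for squared loss. With that proviso, the two thresholds agree in $r$ and $\kappa$ jointly.

To state our general results, let $V=\{c\,\nabla P(z):c\in\mathbb R,\ z\in S^\star\}$. A form *vanishes to order $j$* on $V$ if all of its partial derivatives of order less than $j$ are zero on $V$.

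**Definition 1.** The *defect* $\nu$ is the largest $j\ge0$ such that $\langle Q,g^\star_\ell\rangle\ne0$ for some $\ell$ and some form $Q$ of degree $\ell$ on $S^\star$ that vanishes to order $j$ on $V$.

If $k=2$ and $H$ has rank $r$, then $V=S^\star$ and $\nu=0$ for every target.

**Theorem 3.** *Under Assumption 1 there is a constant $C$ with the following property. Let $\eta$ be standard and $n\ge d^{k+2\nu+1}$. Suppose that either*

- *$\tau=0$ and $\min(m,N)\ge d^{2\nu}\iota^C$, or*
- *$\tau=\bar\eta$ and $\min(m,N)\ge d^{\nu}\iota^C$.*

*Then $\mathcal R\to0$ in probability for $\lambda=m\log^2N/N$. The same holds without pretraining ($\eta=0$, $\tau=\bar\eta$) if $\min(m,N)\ge d^p\iota^C$.*

**Theorem 4.** *Under Assumption 1, suppose that $\nu\ge1$ and $n\ge d^2$. There are constants $c,C>0$ such that if $m\le d^\nu/\iota^{C}$, then with probability $1-o(1)$,*
$$\inf_{\eta,\tau,b,a}\|F_a-g^\star\|^2\ge c.$$

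Suppose that $V$ spans $S^\star$, so that the step recovers the subspace. Then $\nu\le p-1$. Indeed, a nonzero form of degree at most $p$ that vanishes to order $p$ must have degree $p$. Its derivatives of order $p-1$ would be linear forms vanishing on $V$, so they would all be zero, a contradiction. The example (2) has $\nu=p-1$. This gives the following worst-case statement.

**Corollary 1.** *Consider all tasks satisfying Assumption 1 for which $V$ spans $S^\star$, all targets of degree $p\ge2$, and $n\ge d^{k+2p}$. Under the standard hyperparameters, the supremum of the required exponent of $d$ is exactly $2p-2$, both for the width and for the number of target samples. Under the best hyperparameters, the supremum of the width exponent is exactly $p-1$.*

## 4 Related work

The closest works are [1] and [2]. Dandi et al. [2] identify the subspace learned by one step with a batch of size $d^k$. They also bound the error of a network of bounded width from below when a direction is *missed*, and conjecture that bounded width suffices inside the learned subspace. In Theorem 1 no direction is missed, and our bounds determine powers of $d$.

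Ba et al. [3] and Cui et al. [4] analyze one step when $n$ is proportional to $d$. Zhang et al. [5] use several steps to reduce the sample size of [1] to nearly linear, still under a full-rank second-order condition. Nwemadji et al. [6] show that pretraining can hurt the dynamics of low-rank fine-tuning in single-index models. Our fine-tuning problem is convex and is solved exactly.

For random features, the threshold $d^p$ is due to Ghorbani et al. [7] and Mei et al. [8]. From them we take the idea that the high-frequency part of a kernel acts as a ridge penalty that cannot be turned off. In Theorems 3 and 4, the defect plays the role that the degree plays in their results.

Our algebraic ingredients are classical. Forms whose partial derivatives are linearly independent but algebraically dependent go back to Gordan and Noether [9] and to Perazzo, and (2) is of Perazzo's type. The linear fibers in Lemma 4 belong to the same theory; see [10]. Ridge functions whose directions lie on a proper algebraic cone are not dense [11]. These facts already give a qualitative obstruction in the limit $d=\infty$, and we do not claim that obstruction as a contribution. Our results concern finite $d$, where the neurons lie slightly off the cone and every target can be learned at some cost.

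## 5 Proof Sketches

### 5.1 Proof of Theorems 1 and 2

By (1), with exact gradients a neuron equals
$$v^\infty=\bar\eta\,\nabla P(z)+\vartheta(z)\,w,\qquad\vartheta(z)=\tau-\frac{(k-1)\bar\eta P(z)}{\sqrt d}.\tag{3}$$
When $\tau=0$, its projection onto $S^\star$ is within about $1/d$ of $V$. For (2), the $X$-block of every point of $V$ has rank at most one. The $p\times p$ minor of a neuron is therefore of size $d^{-(p-1)}$, and so is its correlation with $g^\star$. A random neuron has correlation $d^{-p/2}$, which is larger for $p\ge3$. In Theorem 2 the correlation is $(r\kappa^2)^{-p/2}$.

It remains to rule out heads with large, cancelling coefficients. When $r$ is a large constant, polynomially many neurons are pairwise separated. In a narrow network their kinks cannot cancel (Lemma 2). In a wide network the kernel matrix has no small eigenvalue (Lemma 3), so the ridge solution has small norm for every $\lambda$.

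### 5.2 Proof of Theorems 3 and 4

Moving $z$ along the kernel of $\nabla^2P(z)$ changes neither $P$ nor $\nabla P$. By (3), it moves the neuron normal to $V$ at speed $\vartheta/\sqrt d$. A finite difference of order $j$ along such a line produces a $j$th normal derivative, using coefficients of size $(\sqrt d/|\vartheta|)^j$. The target needs derivatives up to order $\nu$, which gives Theorem 3.

For Theorem 4, each neuron is a point of $V$ plus a combination of its initial weight and its sampling error. The $\nu$th tensor powers of these vectors are nearly orthonormal as long as $m\ll d^\nu$. A form that vanishes to order $\nu$ on $V$ can then be perturbed slightly so that it vanishes exactly at every neuron.

## 6 Discussion and Future Work

The covariance of the hidden weights does not determine the quality of a representation. In Theorem 1, a learner who extracted $S^\star$ from the weights and ran polynomial regression there would succeed with a number of target samples independent of $d$. The loss comes from reusing the neurons themselves. Retaining a small part of the initialization halves the worst-case exponent.

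Three questions remain open. Theorem 4 bounds only the width, and we do not know whether $d^\nu$ target samples are necessary for all hyperparameters. We have not optimized the pretraining sample size in Theorem 3. Finally, several even Hermite components, or several gradient steps, should lead to a different notion of defect.

## Appendix A. Proofs of Theorems 1 and 2

Given the pretraining data, the pairs of neurons are i.i.d. By Markov's inequality, an event that holds w.h.p. also holds w.h.p. conditionally, outside a negligible set of datasets. Throughout, $\varphi$ is the standard Gaussian density, and $\chi$ is a fixed smooth function that equals one on $[-\frac12,\frac12]$ and is supported in $[-1,1]$.

### A.1 Concentrating the Gradient

**Lemma 1.** *Let $n\ge d^2$. Each of the following holds w.h.p.*

*(a) $|u\cdot(G_n(w)-G(w))|=\tilde O(n^{-1/2})$, for any given unit vectors $u,w$.*

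*(b) $\sup_w\|G_n(w)\|=O(1)$.*

*(c) Let $r$ be fixed and $e(w)=2\sqrt{n/(d\,\mathbb Ey^2)}\,(G_n(w)-G(w))$. For independent uniform $w,w'$, we have $\|e(w)\|^2=1+\tilde O(d^{-1/2})$ and $e(w)\cdot e(w')=\tilde O(d^{-1/2})$.*

*The constants in (a) and (b) depend only on $\varsigma$ and the degree of $f^\star$.*

*Proof.* If $\|Z\|_{L^q}\le Cq^C$ for all $q\ge2$, then an average of $n$ copies of $Z$ is within $\tilde O(n^{-1/2})$ of its mean w.h.p. This follows from the Marcinkiewicz–Zygmund inequality with $q=\iota^2$. By Gaussian hypercontractivity, it applies to all the scalar averages below.

Write $\mathbf 1_i=\mathbf 1_{w\cdot x_i>0}$ and
$$\xi(w)=\frac1{2n}\sum_iy_i\operatorname{sign}(w\cdot x_i)\,x_i-G(w).$$
This has mean zero because $f^\star_1=0$. Expanding $G_n$ gives
$$G_n(w)-G(w)-\xi(w)=-\frac\alpha n\sum_ix_i\mathbf 1_i-\Big(\frac1n\sum_ix_ix_i^\top\mathbf 1_i-\frac I2\Big)\beta .$$
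W.h.p., $|\alpha|=\tilde O(n^{-1/2})$ and $\|\beta\|=\tilde O(\sqrt{d/n})$. The empirical second moment matrices of the sub-Gaussian vectors $x_i$ and $x_i\mathbf 1_i$ are w.h.p. within $O(\sqrt{d/n})$ of $I$ and $I/2$ [12, Remark 5.40]. The right side therefore has norm $\tilde O(n^{-1/2}+d/n)=\tilde O(n^{-1/2})$. Concentrating $u\cdot\xi(w)$ proves (a), and Cauchy–Schwarz proves (b).

For (c), we may replace $G_n-G$ by $\xi$. By (a), we may also ignore the components in $U=S^\star+\operatorname{span}(w,w')$. Condition on the $y_i$ and on the projections of the $x_i$ onto $U$. The coordinates of $(\xi(w),\xi(w'))$ in $U^\perp$ are then i.i.d. centered Gaussian pairs, with variance $\frac1{4n^2}\sum y_i^2$ and covariance $\frac1{4n^2}\sum y_i^2\operatorname{sign}(w\cdot x_i)\operatorname{sign}(w'\cdot x_i)$. By Bernstein's inequality, it suffices to show that
$$\mathbb E[y^2\operatorname{sign}(w\cdot x)\operatorname{sign}(w'\cdot x)]=\tilde O(d^{-1/2}).$$
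Project $w$ and $w'$ off $S^\star$. Given $\Pi^\star x$, this changes a sign with probability $O(|w\cdot\Pi^\star x|+|w'\cdot\Pi^\star x|)$, so it changes the expectation by $\tilde O(d^{-1/2})$. Afterwards the expectation equals $\mathbb E[y^2]\cdot\frac2\pi\arcsin c$, where $c=\tilde O(d^{-1/2})$ is the cosine between the projections. ∎

### A.2 Separated Neurons Cannot Cancel

**Lemma 2.** *Let $h:\mathbb R\to\mathbb R$ be continuous and piecewise linear with at most two kinks. For $2\le p<L$ and an absolute constant $C$,*
$$h_p^2\le CL^2\sum_{\ell\ge L}h_\ell^2 .$$

*Proof.* Let $\mathcal D\psi(t)=t\psi(t)-\psi'(t)$. This operator is the adjoint of differentiation, and $\mathcal D\mathcal H_\ell=\sqrt{\ell+1}\,\mathcal H_{\ell+1}$. Let the kinks be at $t_0\pm t_1$. Since $\langle h,\mathcal D^2\psi\rangle=\int h\,(\psi\varphi)''$, this quantity depends only on the values $\psi(t_0\pm t_1)$.

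The identity $\cos2\theta=2\cos^2\theta-1$ lets us choose $\omega\in\{8\sqrt L,16\sqrt L\}$ with $|\cos\omega t_1|\ge\frac12$. The function $E(t)=\cos(\omega(t-t_0))/\cos(\omega t_1)$ equals one at both kinks. Let $\bar h$ be the Hermite projection of $h$ onto degrees below $L$, and let $q=\bar h''$. Then
$$\|q\|^2=\langle h,\mathcal D^2q\rangle=\langle h,\mathcal D^2(qE)\rangle=\langle q,qE\rangle+\langle h-\bar h,\mathcal D^2(qE)\rangle .$$
We have $\|q'\|,\|\mathcal Dq\|\le\sqrt L\|q\|$ and $(q^2\varphi)'=q(q'-\mathcal Dq)\varphi$. Integration by parts gives
$$|\langle q,qE\rangle|\le\frac{4\sqrt L}{\omega}\|q\|^2\le\frac12\|q\|^2 .$$
Also, $\mathcal D^2(qE)=E\,\mathcal D^2q-2E'\,\mathcal Dq+E''q$ has norm $O(L)\|q\|$. Hence $\|q\|\le O(L)\|h-\bar h\|$. The lemma follows because $|h_p|\le\|q\|$. ∎

Fix $p\ge2$ and $\varepsilon\in(0,1)$. Let $\delta=d^{-\varepsilon/(2p+14)}$, $B\le d^{2p}$, and $g^\star=\langle Q,\mathcal H_p\rangle$ with $\|Q\|_F=1$. Consider a network with hidden weights $\pm v_1,\dots,\pm v_M$ and independent $N(0,1)$ biases. Suppose the $v_i$ are i.i.d., and that independent copies $v,v'$ satisfy:

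- **(A)** $\|v\|\le d^2$ always, and $\mathbb P(\|v\|\le1/\iota)\ge\frac12$.
- **(B)** With probability at least $1-d^{-5p}$,
$$\|v\|\le1/\delta,\qquad\operatorname{dist}(v,\mathbb Rv')\ge\delta,\qquad Q(v/\|v\|)^2\le1/B .$$

Let $\Phi\in\mathbb R^{N\times m}$ be the matrix of features on the target inputs, and let $\Omega=\iota/\delta$.

**Lemma 3.** *If $N\le d^{2p}$ and $m\ge N\delta^{-4}$, then $\Phi\Phi^\top\succeq c\,m\,\Omega^{-3}I$ with probability $1-o(1)$, for an absolute constant $c>0$.*

*Proof.* Let $\pi$ be the law of $v$ conditioned on $\|v\|\le1/\iota$, and let $\omega$ be uniform on $[\Omega,2\Omega]$. Put $\psi=(e^{\mathrm i\omega v\cdot x_i})_{i\le N}$ and $A=\mathbb E_{v\sim\pi,\omega}[\psi\psi^*]$. The diagonal entries of $A$ equal one. For $i\ne i'$, Jensen's inequality in $\omega$ and (B) give
$$\mathbb E_x|A_{ii'}|^2\le\mathbb E_{v,v'\sim\pi}\,e^{-\Omega^2\|v-v'\|^2}\le4d^{-5p}+e^{-\iota^2}.$$
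Thus $\mathbb E\|A-I\|_F^2\to0$. Let $\mathcal G$ be the event that $\|v\|\le1/\iota$ and $\max_i|v\cdot x_i|\le\frac12$. Then $\mathbb E_x\pi(\mathcal G^c)\le2Ne^{-\iota^2/8}$ is negligible, and $\|\psi\|^2=N$. So, with probability $1-o(1)$ over the inputs,
$$\mathbb E_{\pi,\omega}[\psi\psi^*\mathbf 1_{\mathcal G}]\succeq I/2 .$$

Fix $v\in\mathcal G$ and $\gamma\in\mathbb R^N$, and let $S(b)=\sum_i\gamma_i\sigma(v\cdot x_i+b)$. Integrating by parts twice,
$$\gamma\cdot\psi=\int S(b)\,\big(\chi(b)e^{-\mathrm i\omega b}\big)''\,db .$$
Expand the second derivative and apply Plancherel's theorem to $S\chi$, $S\chi'$ and $S\chi''$. This gives
$$\mathbb E_\omega|\gamma\cdot\psi|^2\le C\Omega^3\int_{-1}^1S(b)^2\,db .$$
The truncated column $\phi=(\sigma(v\cdot x_i+b))_{i\le N}\,\mathbf 1_{\mathcal G}\mathbf 1_{|b|\le1}$ therefore satisfies $\mathbb E[\phi\phi^\top]\succeq c'\Omega^{-3}I$ and $\|\phi\|^2\le3N$.

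The matrix Chernoff bound [13] states that a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose mean is $\succeq\mu I$, is $\succeq\mu I/2$ except with probability $Ne^{-\mu/(8R)}$. Apply it to one neuron from each pair. Here $\mu/R\ge c'/(6\delta\iota^3)$, so the failure probability is negligible. ∎

**Proposition 1.** *Under (A) and (B), the following hold with probability $1-o(1)$.*

1. *If $m\le\delta^9B$, then $|\langle F_a,g^\star\rangle|\le o(1)\|F_a\|$ uniformly in $a$.*
2. *If $m>\delta^9B$ and $N\le\delta^{13}B$, then $\sup_{\lambda>0}|\langle F_{\hat a},g^\star\rangle|=o(1)$.*

*In particular, $\inf_\lambda\mathcal R\ge1-o(1)$ whenever $\min(m,N)\le\delta^{13}B$.*

*Proof.* In the first case, a union bound shows that (B) holds for all pairs of indices. The unit vectors $\bar v_i=v_i/\|v_i\|$ then satisfy $(\bar v_i\cdot\bar v_{i'})^2\le1-\delta^4$ for $i\ne i'$. Let $L=\lceil2\delta^{-4}\log(2M)\rceil+p$. For every $\ell\ge L$, the Gram matrix of the $\bar v_i^{\otimes\ell}$ is $\succeq I/2$ by diagonal dominance.

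Write $F_a=\sum_ih^i(\bar v_i\cdot x)$, where each $h^i$ has at most two kinks. By Lemma 2,
$$\sum_i(h^i_p)^2\le CL^2\sum_{\ell\ge L}\sum_i(h^i_\ell)^2\le2CL^2\|F_a\|^2 .$$
Consequently
$$\langle F_a,g^\star\rangle^2=\Big(\sum_ih^i_p\,Q(\bar v_i)\Big)^2\le\frac{2CL^2M}{B}\|F_a\|^2=\tilde O(\delta)\|F_a\|^2 .$$

In the second case, $\hat a=\Phi^\top(\Phi\Phi^\top+N\lambda I)^{-1}y$. Lemma 3 gives
$$\sup_\lambda\|\hat a\|^2\le\frac{\|y\|^2}{\lambda_{\min}(\Phi\Phi^\top)}=O_P(N\Omega^3/m).$$
A neuron with weight $\pm v$ is $\|v\|$-Lipschitz, so its inner product $\gamma_j$ with $g^\star$ satisfies $|\gamma_j|\le\|v\|\,|Q(v/\|v\|)|$. Hence $\mathbb E\gamma_j^2\le\delta^{-2}/B+d^{4-5p}\le2\delta^{-2}/B$. Uniformly in $\lambda$,
$$\langle F_{\hat a},g^\star\rangle^2\le\|\hat a\|^2\sum_j\gamma_j^2=O_P\big(N\Omega^3\delta^{-2}/B\big)=O_P(\delta^8\iota^3).$$
The last claim follows from $\|F-g^\star\|^2=1-2\langle F,g^\star\rangle+\|F\|^2$. ∎

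To verify (B) conditionally on the pretraining data, it suffices by Markov's inequality to bound its unconditional failure probability by $d^{-6p}$.

### A.3 Proof of Theorem 1

Both polynomials in (2) are multilinear and homogeneous, so each has a single Hermite component. Thus $k=4$, $P$ is a constant multiple of $u^\top X(s\odot t)$, and $Q=g^\star_p$ is a constant multiple of $\det X_{[p]}$. For $v=\eta G_n(w)$,
$$v/\bar\eta=\nabla P(z)-3P(z)\,w/\sqrt d+d^{3/2}\big(G_n(w)-G(w)\big).\tag{4}$$
By Lemma 1, the last two terms w.h.p. have norm $\tilde O(d^{-1/2})+O(\sqrt{d^4/n})=o(1)$. Their projections onto $S^\star$ have norm $\tilde O(\rho)$, where
$$\rho=\max\big(1/d,\sqrt{d^3/n}\big)\le d^{-1/2}.$$
Together with Lemma 1(b), this proves (A). It also shows that $\mathbb E_w\|v/\bar\eta-\nabla P(z)\|^2=o(1)$ w.h.p.

**Subspace recovery.** By the law of large numbers, the convergence in part (a) holds with $\Sigma^\star=\mathbb E[\nabla P(Z)\nabla P(Z)^\top]$, where $Z\sim N(0,I_r)$. Up to a common factor, the partial derivatives of $P$ are
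$$u_is_lt_l,\qquad\sum_lX_{il}s_lt_l,\qquad\sum_iu_iX_{il}t_l,\qquad\sum_iu_iX_{il}s_l .$$
No two of them share a monomial. They are therefore linearly independent, and $\Sigma^\star$ is positive definite.

**Correlation.** The $X$-block of $\nabla P$ is proportional to the rank one matrix $u(s\odot t)^\top$. Every nonzero derivative of $\det X_{[p]}$ of order at most $p-2$ is, up to sign, a minor of size at least two. Hence $Q$ vanishes to order $p-1$ on $V$, and $\nu=p-1$. Taylor's theorem and (4) give $|Q(v)|=\tilde O(\rho^{p-1})$ w.h.p.

**Separation.** Fix the data and $v'$, and let $\Lambda$ be a line containing the $u$-block of $v'$. The $u$-block of $\nabla P(z)$ is proportional to $X(s\odot t)$, where now $z=(X,u,s,t)$. Outside a negligible event, $\operatorname{dist}(v,\mathbb Rv')<\delta$ forces
$$\operatorname{dist}\big(X(s\odot t),\Lambda\big)\le\theta^2,\qquad\text{where }\theta^2=\tilde O(\delta).$$
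We can write $z$ as a standard Gaussian vector times a scalar that lies in $[\frac12,2]$ w.h.p. By homogeneity, we may therefore take $z$ to be Gaussian. Then $\mathbb P(\|s\odot t\|\le\theta)\le(2\sqrt\theta)^K$. Given $s$ and $t$, the vector $X(s\odot t)$ has law $N(0,\|s\odot t\|^2I_K)$. If $\|s\odot t\|>\theta$, it lies within $\theta^2$ of $\Lambda$ with probability at most $\theta^{K-1}$. The total probability is $\tilde O(\delta^{K/4})$, which is $o(d^{-6p})$ when $K>24p(2p+14)/\varepsilon$.

Separation implies $\|v\|\ge\delta$, and $\|v\|=\tilde O(1)$ w.h.p. So (B) holds with $B=\delta^{2p+1}\rho^{-2(p-1)}$. Since $\delta^{13}B=d^{-\varepsilon}\min(d^2,n/d^3)^{p-1}$, Proposition 1 proves part (b). ∎

The single-task statement after Theorem 1 follows from case 1 of Proposition 1. Adding the odd component $g^\star$ and normalizing only rescales $P$, and the new task has inner product $1/\sqrt2$ with $g^\star$.

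### A.4 Proof of Theorem 2

Let $S^\star$ be spanned by the first $r$ coordinates. Let $H=h\operatorname{diag}(1,\dots,1,1/\kappa)$ on $S^\star$, with $h>0$ chosen so that $\|H\|_F^2=2$. Take
$$f^\star=\tfrac12(x^\top Hx-\operatorname{tr}H),\qquad g^\star=He_p(x_r)/\sqrt{p!}.$$
Then $h^2r\in[2,4]$, which gives the stated bound on $\|H^\dagger\|$, and $Q(v)=v_r^p$. We may assume $r\kappa^2\ge d^{\varepsilon/p}$, since the claim is otherwise vacuous.

W.h.p., $\|w\|_\infty=\tilde O(d^{-1/2})$ and hence $P(w)=\tilde O(\sqrt r/d)$. By (1) and Lemma 1(a), every coordinate of
$$\Delta:=v/\bar\eta-\sqrt{d/2\pi}\,Hw$$
is $\tilde O(\sqrt r/d+\sqrt{d/n})$. The hypotheses on $d$ and $n$ now give
$$\|\Delta\|=o(1),\qquad\|\Pi^\star\Delta\|=\tilde O(d^{-1/3}),\qquad|v_r|=\tilde O\big(1/(\kappa\sqrt r)\big).$$
Condition (A) follows from $\mathbb E\|\sqrt d\,Hw\|^2=2$ and Lemma 1(b). Also $\|v\|=\tilde O(1)$ w.h.p.

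Write $w$ as a normalized Gaussian vector. W.h.p., the squared distance from the first $r-1$ coordinates of $\sqrt d\,Hw$ to a fixed line is at least $Y/r$, where $Y$ is chi-square with $r-2$ degrees of freedom. For $\theta<1$, we have $\mathbb P(Y\le\theta(r-2))\le(e\theta)^{(r-2)/2}$. Taking $\theta=\tilde O(\delta^2)$ shows that $\operatorname{dist}(v,\mathbb Rv')<\delta$ has probability at most $\delta^{(r-2)/2}$, plus a negligible term. For large $r_0$ this is $o(d^{-6p})$.

Thus (B) holds with $B=\delta^{2p+1}(r\kappa^2)^p\le d^{2p}$, and Proposition 1 applies. ∎

## Appendix B. Proof of Theorem 3

### B.1 Normal Derivatives

Let $\mathcal U\subset S^\star$ be the set where $P\ne0$ and $\nabla^2P$ has maximal rank. It is open and dense. A *kernel field* is a smooth map $\zeta:\mathcal U\to S^\star$ with $\nabla^2P(z)\zeta(z)=0$. The projection onto $\ker\nabla^2P(z)$ is smooth on $\mathcal U$, so every kernel vector is a value of some kernel field.

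**Lemma 4.** *If $z\in\mathcal U$ and $\nabla^2P(z)\zeta=0$, then $P$ and $\nabla P$ are constant on the line $z+\mathbb R\zeta$.*

*Proof.* By the constant rank theorem, $\nabla P$ maps a neighborhood of $z$ onto a submanifold $\mathcal M$. Its level set through $z$ is a submanifold, with tangent space $\ker\nabla^2P(z')$ at $z'$. The Hessian is symmetric, so this kernel is the normal space of $\mathcal M$ at $\nabla P(z)$, which does not depend on $z'$. The level set is therefore locally affine. Since $\nabla P$ is a polynomial, it is constant on the whole line. By Euler's identity, $\zeta\cdot\nabla P(z)=\zeta^\top\nabla^2P(z)z/(k-1)=0$, so $P$ is constant there too. ∎

**Lemma 5.** *Each $g^\star_\ell$ is a finite linear combination of tensors*
$$\int\psi(z)\operatorname{Sym}\big(\zeta(z)^{\otimes j}\otimes\nabla P(z)^{\otimes(\ell-j)}\big)\,dz,\tag{5}$$
*where $j\le\min(\nu,\ell)$, $\psi\in C_c(\mathcal U)$ and $\zeta$ is a kernel field.*

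*Proof.* Let $Q$ be a form of degree $\ell$ orthogonal to all of these tensors. For $j\le\nu$ and $z\in\mathcal U$, polarization shows that $\nabla^jQ(\nabla P(z))$ vanishes when all of its arguments lie in $\ker\nabla^2P(z)$.

We show by induction on $j\le\nu$ that it vanishes entirely. The case $j=0$ is immediate. Differentiating the identity $\nabla^{j-1}Q(\nabla P(z))=0$ shows that $\nabla^jQ(\nabla P(z))$ vanishes when one argument lies in the range of $\nabla^2P(z)$. The range and the kernel span $S^\star$, which completes the induction.

By density and homogeneity, $Q$ vanishes to order $\nu+1$ on $V$. Definition 1 then gives $\langle Q,g^\star_\ell\rangle=0$. ∎

### B.2 Random Feature Approximation

Let $B=d^{2\nu}$ if $\tau=0$, and $B=d^\nu$ if $\tau=\bar\eta$.

**Lemma 6.** *For each $\ell\le p$ there is a function $A_\ell(w)$, supported on $\|z\|=O(1)$, with $\sup|A_\ell|=\tilde O(\sqrt B)$ and*
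$$\big\|\mathbb E_w[A_\ell(w)(v^\infty)^{\otimes\ell}]-g^\star_\ell\big\|_F=\tilde O(d^{-1/2}).$$

*Proof.* By Lemma 5, it suffices to treat one tensor (5). Put $\rho(z)=\vartheta(z)/\sqrt d$. On the support of $\psi$, $|P|$ is bounded above and below, so $|\rho|^{-j}=\tilde O(\sqrt B)$.

Given $z$, we have $w=z/\sqrt d+\sqrt{1-\|z\|^2/d}\;\bar w$, where $\bar w$ is uniform on the unit sphere of $(S^\star)^\perp$. Let $T(z)=\mathbb E[(v^\infty)^{\otimes\ell}\mid z]$. By (3) and Lemma 4,
$$T(z+t\zeta)=\sum_{2q\le\ell}\binom{\ell}{2q}\big(\vartheta^2-\|\rho z+t\rho\zeta\|^2\big)^q\operatorname{Sym}\Big((\bar\eta\nabla P+\rho z+t\rho\zeta)^{\otimes(\ell-2q)}\otimes\mathbb E\bar w^{\otimes2q}\Big),$$
where $\nabla P$, $\vartheta$, $\rho$ and $\zeta$ are evaluated at $z$. This is a polynomial of degree at most $\ell$ in the variable $t\rho$. We have $\|\mathbb E\bar w^{\otimes2q}\|_F^2=\mathbb E(\bar w\cdot\bar w')^{2q}=O(d^{-q})$ and $\|\rho z\|=O(d^{-1/2})$. So the coefficient of $t^j$ is
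$$\rho^j\Big[\binom\ell j\bar\eta^{\ell-j}\operatorname{Sym}\big(\zeta^{\otimes j}\otimes\nabla P^{\otimes(\ell-j)}\big)+O(d^{-1/2})\Big].$$

Choose distinct constants $t_0,\dots,t_\ell$, small enough that each map $z\mapsto z+t_i\zeta(z)$ is bi-Lipschitz on the support of $\psi$. By interpolation, the coefficient of $t^j$ equals $\sum_ic_iT(z+t_i\zeta)$ for constants $c_i$. Push the signed measure
$$c_i\binom\ell j^{-1}\bar\eta^{\,j-\ell}\rho(z)^{-j}\psi(z)\,dz$$
forward under the $i$th map, and sum over $i$. The resulting measure has density $\tilde O(\sqrt B)$ on a fixed compact set. The integral of $T$ against it equals (5) up to $\tilde O(d^{-1/2})$.

The density of $z=\sqrt d\,\Pi^\star w$ is bounded below on compact sets, uniformly in large $d$. The ratio of the two densities is the required function. ∎

We now pass from tensors to ReLUs by averaging over the bias, as in [1]. Let $v=\tau w+\eta G_n(w)$. On the support of the $A_\ell$, Lemma 1 gives w.h.p.
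$$\|v-v^\infty\|=\tilde O(\sqrt{d^k/n}),\qquad\|v\|\le1/\iota .$$
Set $A_\ell(w)=0$ when this fails. Since $n\ge d^{k+1}B$, Lemma 6 remains true with $v$ in place of $v^\infty$.

For $\|v\|\le1/\iota$, we have $\langle v^{\otimes\ell},\mathcal H_\ell(x)\rangle=\pi_{\ell,v}(v\cdot x)$ for a univariate polynomial $\pi_{\ell,v}$ with bounded coefficients. Replacing $\pi_{\ell,v}$ by $\chi\pi_{\ell,v}$ changes this function negligibly in $L^2$. Moreover,
$$(\chi\pi_{\ell,v})(t)=\mathbb E_b[W_\ell(v,b)\,\sigma(t+b)],\qquad W_\ell(v,b)=\frac{(\chi\pi_{\ell,v})''(-b)}{\varphi(b)},$$
and $W_\ell$ is bounded.

Give the neuron $v_i=\tau w_i+\eta G_n(w_i)$ the output weight $M^{-1}\sum_\ell A_\ell(w_i)W_\ell(v_i,b_i)$, and give its partner weight zero. Then $F_a$ is an average of $M$ i.i.d. functions whose mean is within $\tilde O(d^{-1/2})$ of $g^\star$. Hence
$$\mathbb E\|F_a-g^\star\|^2=\tilde O(1/d+B/m),\qquad\mathbb E\|a\|^2=\tilde O(B/m).\tag{6}$$

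### B.3 Ridge Regression

We use a leave-one-out argument as in [14]. Fix the feature map $\phi:\mathbb R^d\to\mathbb R^m$ and draw $N+1$ target samples. Let $\Lambda=N\lambda=m\log^2N$ and
$$J(a)=\sum_{i\le N+1}(y_i-a\cdot\phi(x_i))^2+\Lambda\|a\|^2,\qquad R=\max_i\|\phi(x_i)\|^2/\Lambda .$$
By the Sherman–Morrison formula, each leave-one-out residual is at most $1+R$ times the corresponding residual of the minimizer of $J$. By exchangeability,
$$\varsigma^2+\mathbb E\mathcal R\le\frac{\mathbb E[(1+R)^2\min J]}{N+1}\le\frac{\mathbb EJ(a)+\mathbb E[(2R+R^2)J(0)]}{N+1}.$$
For every $q\ge1$, the variable $\|\phi(x)\|^2$ has $L^q$ norm at most $Cq\sum_j(\|v_j\|^2+b_j^2)$, and this sum is $O_P(m)$. Hence $\|R\|_{L^4}=O_P(1/\log N)$. Cauchy–Schwarz gives
$$\mathbb E\mathcal R\le\|F_a-g^\star\|^2+\lambda\|a\|^2+O_P(1/\log N),$$
where the expectation is over the target data. By (6), this tends to zero in probability when $\min(m,N)\ge B\iota^C$.

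Without pretraining, $v=\bar\eta w$. The same proof applies with $P$ replaced by zero, $\vartheta=\bar\eta$, $j=\ell$, $B=d^p$ and arbitrary constant $\zeta\in S^\star$, since the tensors $\zeta^{\otimes\ell}$ span the symmetric tensors. ∎

## Appendix C. Proof of Theorem 4

By Definition 1, there is a form $Q$ on $S^\star$ of some degree $\ell\ge\nu$ that vanishes to order $\nu$ on $V$ and satisfies $\|Q\|_F=1$ and $\langle Q,g^\star_\ell\rangle\ne0$.

For pair $i$, let $e_{i,1}=w_i$ and $e_{i,2}=e(w_i)$, with $e$ as in Lemma 1. By (1), for all $\eta$ and $\tau$, each neuron of this pair satisfies
$$v-\Delta\in V\quad\text{for some }\Delta\in\operatorname{span}(e_{i,1},e_{i,2}).$$
Let $\Pi^\perp=I-\Pi^\star$. By Lemma 1(a) and (c), w.h.p.,
$$\|\Pi^\star e_{i,a}\|=\tilde O(d^{-1/2}),\qquad\langle\Pi^\perp e_{i,a},\Pi^\perp e_{i',a'}\rangle=\mathbf 1_{(i,a)=(i',a')}+\tilde O(d^{-1/2}).$$

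Fix $j$ with $\nu\le j\le\ell$. Consider the $2^jM$ tensors $\Pi^\perp e_{i,a_1}\otimes\dots\otimes\Pi^\perp e_{i,a_j}$, where $i\le M$ and $a\in\{1,2\}^j$. Lemma 7 below, with $\mu=\tilde O(d^{-j/2})$, shows that their Gram matrix is $\succeq I/2$ with probability $1-o(1)$, provided $C$ is large.

Let $L_j$ be the linear map that sends each of them to $\Pi^\star e_{i,a_1}\otimes\dots\otimes\Pi^\star e_{i,a_j}$ and vanishes on their orthogonal complement. Then
$$\|L_j\|=\tilde O\big(\sqrt{M/d^j}\big)=o(1).$$
Since $\Pi^\perp v=\Pi^\perp\Delta$, every neuron satisfies $(\Pi^\star\Delta)^{\otimes j}=L_j(\Pi^\perp v)^{\otimes j}$.

Taylor's formula at the point $v-\Delta\in V$ gives
$$Q(v)=\int_0^1\frac{\theta^{\nu-1}}{(\nu-1)!}\,\nabla^\nu Q(v-\theta\Delta)[\Delta^{\otimes\nu}]\,d\theta=\sum_{j=\nu}^\ell c_j\big\langle Q,(\Pi^\star\Delta)^{\otimes j}\otimes v^{\otimes(\ell-j)}\big\rangle,$$
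where the $c_j$ depend only on $j$, $\nu$ and $\ell$. Substituting $L_j$ yields a single tensor $Q'$, independent of $\eta$ and $\tau$, such that $\|Q'\|_F=o(1)$ and $Q(v)=\langle Q',v^{\otimes\ell}\rangle$ at every neuron.

The $\ell$th Hermite coefficient of $F_a$ is a linear combination of the $v_j^{\otimes\ell}$, so it is orthogonal to $Q-Q'$. Therefore
$$\|F_a-g^\star\|\ge\frac{|\langle Q-Q',g^\star_\ell\rangle|}{\|Q-Q'\|_F}=|\langle Q,g^\star_\ell\rangle|-o(1).\qquad∎$$

## Appendix D. An Additional Technical Lemma

We use the following form of Rudelson's inequality [12, Theorem 5.48]. If $A$ has at most $M$ i.i.d. rows $A_i$ with second moment matrix $\Sigma$, then
$$\mathbb E\|A\|\le\sqrt{M\|\Sigma\|}+C\sqrt{\log(2M)\,\mathbb E\max_i\|A_i\|^2}.\tag{7}$$
The decoupling step below follows the proof of [12, Theorem 5.62].

**Lemma 7.** *Let $\Phi_1,\dots,\Phi_M$ be i.i.d. matrices with a fixed number of columns. Suppose that w.h.p. $\|\Phi_1^\top\Phi_1-I\|\le\frac14$ and $\|\Phi_1^\top\Phi_2\|_F\le\mu$, where $\mu\ge d^{-O(1)}$ and $\theta:=\mu\sqrt M\le\iota^{-2}$. Then the Gram matrix of all the columns is $\succeq I/2$ with probability $1-o(1)$.*

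*Proof.* Replace $\Phi_i$ by zero when the first condition fails, so that $\|\Phi_i\|^2\le2$ always. Let $\Sigma=\mathbb E[\Phi_1\Phi_1^\top]$. W.h.p.,
$$\operatorname{tr}(\Phi_1^\top\Sigma\Phi_1)=\mathbb E\big[\|\Phi_1^\top\Phi_2\|_F^2\mid\Phi_1\big]\le2\mu^2 .$$
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\theta/M$, and put $\Psi_i=(I-\Pi)\Phi_i$. Then $\|\Pi\Phi_i\|_F^2\le2\mu^2M/\theta=2\theta$ w.h.p.

The Gram matrix of the $\Phi_i$ dominates that of the $\Psi_i$, whose diagonal blocks are w.h.p. $\succeq(\frac34-2\theta)I$. It remains to show that the off-diagonal part $E$ of the latter satisfies $\mathbb E\|E\|=o(1)$.

Given $\Phi_i$, the variables $\|\Psi_i^\top\Psi_{i'}\|_F^2$ for $i'\ne i$ are independent. W.h.p., each has conditional mean at most $2\mu^2$ and is at most $(\mu+2\theta)^2\le9\theta^2$. By truncation and Chernoff's bound, their sum is at most $\theta^2\iota^2$ w.h.p. The sum is always $O(M)$. So the largest squared row norm of $E$ has expectation $O(\theta^2\iota^2)$.

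For a uniformly random subset $T\subset[M]$, let $E_T$ retain the blocks $(i,i')$ with $i\in T$ and $i'\notin T$. Then $E=4\,\mathbb E_T[E_T]$. Condition on $T$ and on the matrices outside $T$, and group the rows of $E_T$ by their position within a block. In each of these boundedly many groups, the rows are i.i.d. Their second moment matrix has norm at most
$$\frac\theta M\,\|[\Psi_{i'}]_{i'\notin T}\|^2\le\frac\theta M\,(2+\|E\|).$$
Applying (7) to each group and using Jensen's inequality,
$$\mathbb E\|E\|\le C\sqrt{\theta\,(2+\mathbb E\|E\|)}+C\theta\iota^{3/2}.$$
Since $\theta\le\iota^{-2}$, this gives $\mathbb E\|E\|=O(\iota^{-1/2})$. ∎
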